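# Comparing Time Indexed Formulations for Scheduling Chains: A Proof by Row and Column Sums

Claude

*Autonomous unpublished manuscript*

**Abstract**

The tasks of an airborne radar can be modelled as chains of identical operations on a single machine, with a V-shaped penalty on the distance between consecutive operations of a chain. Baptiste and Sadykov gave two compact time indexed formulations of this problem. One follows each operation, and the other only counts the operations started so far. They proved that the Linear Programming relaxation of the second is at least as strong as that of the first, provided that the last starting time of each chain is fixed, as the first one always is.

We give a shorter proof of this theorem under the same assumption. The deviations penalized by the two formulations are the row sums and the column sums of one matrix, and no column of this matrix changes sign. This observation gives the comparison of the objective values, the precedence constraints, and the equality of the two penalties on integer schedules.

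*Key words:* Scheduling, Integer Programming, Linear Programming relaxations

## 1. Scheduling chains of radar operations

An airborne radar shares one antenna among several tasks, such as searching and tracking. Each task calls for short operations at regular intervals. Since two operations cannot run together, some of them have to be advanced or delayed. Winter and Baptiste [7] modelled this as a single machine problem in which irregular spacing is penalized.

To obtain lower bounds, Baptiste and Sadykov [2] adapted the time indexed formulation of Sousa and Wolsey [5], and introduced a smaller formulation which counts operations in a sliding window. They showed that the window counts determine the penalty of a schedule [2, Theorem 1]. Their main theoretical result [2, Theorem 2] is that, when the last starting time of each chain is fixed, the Linear Programming (LP) bound of the smaller formulation is at least that of the larger one.

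The proofs in [2] are the only earlier ones known to us. Both cut a chain into blocks at its tardy operations. For the LP bounds, one must then attach a time interval to each block, show that these intervals are disjoint, and estimate the contributions of the operations at the ends of a block. The precedence constraints need a further argument. Here one exchange of the order of summation replaces all these steps and proves both theorems.

Several ingredients are borrowed. Our way of dividing a fractional solution among the operations is the greedy one of [2], written in closed form. It is an instance of the north-west corner rule (see Hoffman [4]). Passing between starting variables and their partial sums is standard (see Artigues [1]). The summation argument is a discrete relative of measuring the area between two distribution functions both horizontally and vertically, as in the formula for the Wasserstein distance on the line [3, 6]. Our contribution is to apply this idea to consecutive operations, where the order of the chain makes the signs agree. The proofs use no result from these references.

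### Formal definition of the problem

We keep the notation of [2]. Each job $i\in N=\{1,\dots,n\}$ is a chain of operations $O_{i0},\dots,O_{i,n(i)}$, all of length $p_i$. Write $N(i)=\{1,\dots,n(i)\}$ and $H=\{0,\dots,h-1\}$. A schedule gives each operation an integer starting time $S_{ij}$, so that the operations run within $[0,h]$, in chain order, without interruption or overlap. The first starting time $S_{i0}=s_i$ is prescribed.

Job $i$ has an ideal spacing $l_i$ and penalty rates $\alpha_i,\beta_i\ge0$. The numbers $p_i$, $l_i$ and $h$ are positive integers. The cost to be minimized is

$$\sum_{i\in N}\sum_{j\in N(i)}\delta_i(S_{ij}-S_{i,j-1}),\qquad \delta_i(u)=\max\{\alpha_i(l_i-u),\,\beta_i(u-l_i)\}.\tag{1}$$

### Structure of the paper

Section 2 recalls the first relaxation. Section 3 proves the lemma on row and column sums, deduces the equality of the penalties, and recalls the second relaxation. The two relaxations are compared in Section 4, and Section 5 concludes.

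## 2. Time indexed formulation

In both relaxations the last starting times $S_{i,n(i)}=f_i$ are fixed too, with $0\le s_i\le f_i\le h-p_i$ as in any schedule. We have

$$\max\{\alpha_iu,-\beta_iu\}=\max\{(\alpha_i+\beta_i)u,0\}-\beta_iu,$$

and the deviations $u=l_i-S_{ij}+S_{i,j-1}$ of job $i$ add up to $l_in(i)-f_i+s_i$. So the cost (1) is obtained by charging only earliness, at rate $\alpha_i+\beta_i$, and adding the constant

$$C=\sum_{i\in N}\beta_i\big(f_i-s_i-l_in(i)\big).$$

Let $X_{ijt}$ be the fraction of $O_{ij}$ which starts at time $t$. The first relaxation of [2] is the following program, in which $S_{i0}=s_i$ and $S_{i,n(i)}=f_i$.

$$(\mathbf{SC}):\quad\min\ C+\sum_{i\in N}\sum_{j\in N(i)}W_{ij}\tag{2}$$

$$\text{s.t.}\quad\sum_{t=0}^{h-p_i}X_{ijt}=1,\quad i\in N,\ 0\le j\le n(i),\tag{3}$$

$$\sum_{i\in N}\sum_{j=0}^{n(i)}\ \sum_{\tau=\max\{t-p_i+1,0\}}^{t}X_{ij\tau}\le1,\quad t\in H,\tag{4}$$

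$$S_{ij}=\sum_{t\in H}tX_{ijt},\quad i\in N,\ 0\le j\le n(i),\tag{5}$$

$$S_{i,j-1}+p_i\le S_{ij},\quad i\in N,\ j\in N(i),\tag{6}$$

$$W_{ij}\ge\max\{(\alpha_i+\beta_i)(l_i-S_{ij}+S_{i,j-1}),\,0\},\quad i\in N,\ j\in N(i),\tag{7}$$

$$0\le X_{ijt}\le1,\quad i\in N,\ 0\le j\le n(i),\ t\in H.\tag{8}$$

## 3. Alternative time indexed formulation

### 3.1. Row and column sums

Consider one chain, with operations $0,\dots,m$, first starting time $s$ and last starting time $f\ge s$. A *profile* of the chain is a nondecreasing real sequence $(x_t)_{t\in\mathbb Z}$ such that

$$x_t=0\ \ (t<s),\qquad 1\le x_t\le m\ \ (s\le t<f),\qquad x_t=m+1\ \ (t\ge f).\tag{9}$$

It represents the possibly fractional number of operations started by time $t$.

We cut the profile into layers of height one. Let $c(u)=\min\{1,\max\{0,u\}\}$. For an integer $k$ and a real $u$ with $0\le u\le k$,

$$\sum_{j=0}^{k-1}c(u-j)=u,\tag{10}$$

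since the first $\lfloor u\rfloor$ terms equal 1, the next one (if any) equals $u-\lfloor u\rfloor$, and the others vanish. For $0\le j\le m$, put

$$y_{jt}=c(x_t-j),\qquad z_{jt}=y_{jt}-y_{j,t-1},\qquad \sigma_j=\sum_t t\,z_{jt}.\tag{11}$$

The layer $y_j$ is nondecreasing, equals 0 before $s$, and equals 1 from $f$ on. Hence $z_j$ is a probability distribution on $\{s,\dots,f\}$, with mean $\sigma_j$. By (9), $\sigma_0=s$ and $\sigma_m=f$. Since $y_{jt}=\sum_{\tau\le t}z_{j\tau}$, every integer $T\ge f$ satisfies

$$\sum_{t<T}y_{jt}=\sum_\tau(T-\tau)z_{j\tau}=T-\sigma_j.\tag{12}$$

**Lemma 1.** *Let $x$ be a profile, let $d$ be a positive integer, and let $\varphi(u)=\max\{au,-bu\}$ with $a,b\in\mathbb R$. Then*

$$\sum_{j=1}^{m}\varphi(d-\sigma_j+\sigma_{j-1})\ \le\ \sum_{t=s}^{f+d-1}\varphi(x_t-x_{t-d}-1).\tag{13}$$

*Equality holds if $x$ is integer valued.*

**Proof.** For $1\le j\le m$ and $s\le t<f+d$, define

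$$M_{jt}=y_{jt}-y_{j-1,t-d}=c(x_t-j)-c(x_{t-d}+1-j).$$

This matrix has three properties.

- Row $j$ sums to $(f+d-\sigma_j)-(f-\sigma_{j-1})=d-\sigma_j+\sigma_{j-1}$, by (12).
- Column $t$ sums to $(x_t-1)-x_{t-d}$. This follows from (10) with $k=m$, because (9) places both $x_t-1$ and $x_{t-d}$ in $[0,m]$.
- No column changes sign. As $c$ is nondecreasing, column $t$ is nonnegative if $x_t\ge x_{t-d}+1$, and nonpositive otherwise.

The function $\varphi$ is subadditive, being a maximum of linear functions, and it is additive on numbers of the same sign. Therefore

$$\sum_j\varphi\Big(\sum_tM_{jt}\Big)\ \le\ \sum_{j,t}\varphi(M_{jt})\ =\ \sum_t\varphi\Big(\sum_jM_{jt}\Big),$$

which is (13).

If $x$ is integer valued, each row is the difference of two nondecreasing 0–1 sequences. Then no row changes sign either, and equality holds. $\square$

### 3.2. The window penalty and its relaxation

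Given a schedule, let $n_i(t)$ count the starting times of job $i$ in $\{t-l_i+1,\dots,t\}$. The alternative penalty of [2] is

$$\gamma_i(t)=\max\{\alpha_i(n_i(t)-1),\,\beta_i(1-n_i(t))\},$$

charged at every time in $\Delta_i=\{S_{i0},\dots,S_{i,n(i)}+l_i-1\}$.

**Theorem 1** (Baptiste and Sadykov [2])**.** *For every schedule and every job $i$,*

$$\sum_{j\in N(i)}\delta_i(S_{ij}-S_{i,j-1})=\sum_{t\in\Delta_i}\gamma_i(t).$$

**Proof.** The sequence $x_t=|\{j: S_{ij}\le t\}|$ is an integer profile of job $i$. Its layer $y_j$ jumps from 0 to 1 at time $S_{ij}$, so $\sigma_j=S_{ij}$. Also, $x_t-x_{t-l_i}=n_i(t)$. Apply the equality case of Lemma 1 with $d=l_i$, $a=\alpha_i$ and $b=\beta_i$. $\square$

The second relaxation of [2] uses this penalty, again written as an earliness cost plus $C$. Its variable $X_{it}$, $t\in H$, is the fractional number of operations of job $i$ started by time $t$. Outside the horizon, we read $X_{it}=0$ for $t<0$ and $X_{it}=n(i)+1$ for $t\ge h$.

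$$(\mathbf{SCA}):\quad\min\ C+\sum_{i\in N}\sum_{t\in\Delta_i}W_{it}\tag{14}$$

$$\text{s.t.}\quad X_{i,s_i-1}=0,\quad X_{i,s_i}=1,\quad i\in N,\tag{15}$$

$$X_{i,f_i-1}=n(i),\quad X_{i,f_i}=X_{i,h-p_i}=n(i)+1,\quad i\in N,\tag{16}$$

$$0\le X_{i,t-1}\le X_{it}\le n(i)+1,\quad i\in N,\ t\in H,\tag{17}$$

$$\sum_{i\in N}(X_{it}-X_{i,t-p_i})\le1,\quad t\in H,\tag{18}$$

$$W_{it}\ge\max\{(\alpha_i+\beta_i)(X_{it}-X_{i,t-l_i}-1),\,0\},\quad i\in N,\ t\in\Delta_i.\tag{19}$$

## 4. Theoretical comparison of the relaxations (SC) and (SCA)

Let $\nu^*_{SC}$ and $\nu^*_{SCA}$ be the optimal values of the two programs, with value $+\infty$ for an infeasible program.

**Theorem 2** (Baptiste and Sadykov [2])**.** *Suppose that the first and last starting times of every job are fixed. Then each feasible solution of (SCA) yields a feasible solution of (SC) of no greater cost. In particular, $\nu^*_{SC}\le\nu^*_{SCA}$.*

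**Proof.** Let $(X,W)$ be feasible for (SCA). By (15)–(17), $x_t=X_{it}$ is a profile of job $i$. Apply (11) to this profile and set $X'_{ijt}=z_{jt}$ and $S'_{ij}=\sigma_j$. Define $W'_{ij}$ by equality in (7).

Each $z_j$ is a probability distribution on $\{s_i,\dots,f_i\}\subseteq\{0,\dots,h-p_i\}$, with mean $\sigma_j$. So (3), (5) and (8) hold, and $S'_{i0}=s_i$, $S'_{i,n(i)}=f_i$ as required. By (10), $\sum_jX'_{ijt}=X_{it}-X_{i,t-1}$. Thus the left side of (4) telescopes to the left side of (18), and (4) holds.

Every term in (18) is nonnegative, so $X_{it}-X_{i,t-p_i}\le1$ for $t\in H$. Lemma 1 with $d=p_i$, $a=1$ and $b=0$ gives

$$\sum_{j\in N(i)}\max\{p_i-S'_{ij}+S'_{i,j-1},0\}\le\sum_{t=s_i}^{f_i+p_i-1}\max\{X_{it}-X_{i,t-p_i}-1,0\}=0.$$

This proves (6), so $(X',S',W')$ is feasible for (SC).

Finally, Lemma 1 with $d=l_i$, $a=\alpha_i+\beta_i$ and $b=0$, together with (19), gives

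$$\sum_{j\in N(i)}W'_{ij}\le\sum_{t\in\Delta_i}W_{it}.$$

Sum over $i$ and add $C$. $\square$

The inequality can be strict, because positive and negative entries may cancel within a row of $M$. Consider the instance of Table 1, for which $C=0$.

| $i$ | $p_i$ | $l_i$ | $n(i)$ | $s_i$ | $f_i$ | $\alpha_i$ | $\beta_i$ |
|---|---|---|---|---|---|---|---|
| 1 | 1 | 2 | 2 | 0 | 4 | 1 | 1 |
| 2 | 1 | 3 | 1 | 2 | 5 | 1 | 1 |

Table 1: An instance with $h=6$ and $\nu^*_{SC}<\nu^*_{SCA}$

Only $O_{11}$ is free, and its ideal starting time 2 is taken by job 2. In (SC), half of $O_{11}$ can start at time 1 and half at time 3, so $\nu^*_{SC}=0$. In (SCA), constraint (18) at $t=2$ forces $X_{1,1}=X_{1,2}$. Then (19) gives

$$W_{1,1}+W_{1,4}\ge2(X_{1,1}-1)+2(2-X_{1,2})=2.$$

Starting $O_{11}$ at time 1 has cost 2, so $\nu^*_{SCA}=2$.

## 5. Conclusions

Both theorems of [2] follow from one matrix. The standard formulation penalizes its row sums, in which deviations may cancel. The alternative formulation penalizes its column sums, in which they cannot. For an integer schedule there is no cancellation in either direction, and the penalties agree.

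Theorem 2 has the same scope as the original statement. When the last starting times are free, the alternative formulation needs additional variables to describe $\Delta_i$, and a numerical example in [2, Section 4] shows that its LP bound can then be the weaker one.
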